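\documentclass[10pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\uno}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\T}{{\mathsf T}}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\pen}{pen}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{One hierarchy for all generalized modularity matrices,\\ at a square-root cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalized modularity matrix $A+W-\sigma vv^\T$ leaves the null model and the resolution free, and Fasino and Tudisco asked how robust modules are with respect to these choices. We prove that every graph has a single hierarchy of partitions with the following property. Whenever one of these measures has normalized maximum modularity $1-\ep$, some level of the hierarchy attains $1-\ep-6\sqrt\ep$, after nodes are isolated by an explicit threshold rule. The bound depends neither on the size of the graph nor on the resolution, and the square root is optimal. For an arbitrary maximum $q>0$, a random partition drawn independently of the measure retains a fixed power of $q$ in expectation, after an optimal isolation of nodes and up to the null-model weight of the singletons. These are existence results. For resolutions up to $\Gamma$, a loss of $O((\ep\log(2\Gamma/\ep))^{1/3})$ is achievable in randomized polynomial time. For small $\ep$ this order is optimal for hierarchies, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A variant of successive spectral bipartition attains it up to a logarithmic factor.
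\end{abstract}

\begin{keyword}
Community detection, modularity matrix, null model, hierarchical clustering.

\MSC 05C50, 05C70, 68Q17
\end{keyword}

\end{frontmatter}

\section{Introduction}

Suppose that several analysts receive the same network and must split it into communities. They agree that few links should run between groups and that groups should not be too large, but they disagree on what ``large'' means. One counts nodes, another adds up degrees, a third weighs the nodes by external data, and each works at a different scale. Can one prepare a single description of the network, before hearing their preferences, from which all of them can read off a good answer?

Preferences of this kind are usually expressed through the modularity of Newman and Girvan \cite{NG} or one of its variants \cite{AFG,RB,RN}. Fasino and Tudisco \cite{FT} observed that these functions all come from matrices $M=A+W-\sigma vv^\T$, where $A$ is the adjacency matrix, $W$ is diagonal, $\sigma>0$, and the {\em null model} $v$ is any nonzero nonnegative vector. They called them {\em generalized modularity matrices}, proved spectral properties common to the whole class, and closed by asking for robustness results when one measure is replaced by another.

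The optimal partition itself can change completely with $v$. We show that, nevertheless, most of the work of finding a good partition can be done without knowing $v$ or $\sigma$. The measure is only needed afterwards, to select a scale and to turn some nodes into singletons. Let $Q^*<1$ be the maximum modularity of a partition, normalized as in Section \ref{sec:notations}.
\begin{itemize}
\item Every graph has one hierarchy of partitions such that, for every $M$, some level reaches $Q^*-6\sqrt{1-Q^*}$ after nodes are isolated by a threshold rule (Theorem \ref{thm:main}). Nothing is assumed on the graph or on the null model. The square root is necessary, even for much more general ways of extracting partitions from a tree (Theorem \ref{thm:sharp}).

\item That bound is informative only when $Q^*$ exceeds about $0.974$. To cover all $Q^*>0$ we construct one random partition such that, for every $M$, keeping a best subset of each part and isolating the other nodes gives expected modularity at least $c\,(Q^*)^{61}-\sigma\|v\|_2^2/\vol G$, where $c>0$ is an absolute constant (Theorem \ref{thm:weak}).

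\item Neither construction is claimed to be efficient. For all measures with resolution at most $\Gamma$ and $Q^*\ge1-\ep$, a single partition computed in randomized polynomial time gives $1-O((\ep\log(2\Gamma/\ep))^{1/3})$ after isolation (Theorem \ref{thm:sdp}). For small $\ep$, no efficiently computable hierarchy improves this order, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem \ref{thm:hard}). Successive spectral bipartition, with degree normalization and threshold cuts, loses only a further factor $\log^{1/3}(2\Gamma/\ep)$ (Theorem \ref{thm:ssgb}).
\end{itemize}

The remainder of this section fixes the notation. Section \ref{sec:motivations} discusses earlier work and introduces hierarchies. Section \ref{sec:main} contains the main theorem and Section \ref{sec:sharp} its optimality. Weak communities are treated in Section \ref{sec:weak} and algorithms in Section \ref{sec:alg}. Some open questions are collected in Section \ref{sec:conclusions}.

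\subsection{Notations and preliminaries}\label{sec:notations}

A graph $G$ on $V=\{1,\dots,n\}$ is given by a symmetric nonnegative matrix $A=(a_{ij})$. Loops are allowed and connectedness is not required, but all degrees $d_i=\sum_ja_{ij}$ are positive. The {\em weight} of a set of ordered pairs $(i,j)$ is the sum of the corresponding entries $a_{ij}$.
\begin{itemize}
\item For $S\subseteq V$, we write $\uno_S$ for its characteristic vector and $\overline S$ for its complement. We set $\vol S=\sum_{i\in S}d_i$, $\vol G=\vol V$, and $v(S)=\sum_{i\in S}v_i$.
\item We set $e(S,T)=\uno_S^\T A\uno_T$ and $\partial S=e(S,\overline S)$.
\item $D$ is the diagonal matrix of degrees, $X(S)$ is a principal submatrix of $X$, and $G(S)$ is an induced subgraph.
\item If $\cP$ is a partition of $V$, then $\cP(i)$ is the part containing $i$.
\item The modularity induced by $M$ is $Q(S)=\uno_S^\T M\uno_S$ for a set and $Q(\cP)=\sum_{S\in\cP}Q(S)$ for a partition.
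\end{itemize}

The matrix $W$ adds the same constant, its trace, to the modularity of every partition. We remove that constant, divide by $\vol G$, and absorb the remaining scalar into $v$. Thus, from now on,
$$
 \vol G=1,\qquad M=A-vv^\T .
$$
The {\em deficit} of a partition is then
$$
 \delta(\cP)=1-Q(\cP)=\cut\cP+\pen\cP,
$$
where
$$
 \cut\cP=\sum_{S\in\cP}\partial S,\qquad \pen\cP=\sum_{S\in\cP}v(S)^2 .
$$
We put $Q^*=\max_\cP Q(\cP)$ and $\delta^*=1-Q^*$. The {\em resolution} of $M$ is $\gamma=v(V)^2$.

We will use three elementary facts without comment. The cut of a common refinement of partitions is at most the sum of their cuts. The pairs with an endpoint in a set $Z$ have weight at most $2\vol Z$. Finally, $\|v\|_2^2\le\pen\cP$ for every $\cP$.

We also need Cheeger's inequalities \cite{Chung}. Let $\lambda$ be the second smallest eigenvalue of $I-D^{-1/2}AD^{-1/2}$, for a graph of any volume, and let $x\perp D^{1/2}\uno_V$ be a corresponding eigenvector.
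\begin{itemize}
\item Every set $S$ satisfies
\begin{equation}\label{eq:easy}
 \partial S\ge\lambda\,\vol S\,\vol\overline S/\vol G .
\end{equation}
\item Some nonempty proper subset $S$, obtained by thresholding the entries of $D^{-1/2}x$, satisfies
\begin{equation}\label{eq:cheeger}
 \partial S\le\sqrt{2\lambda}\,\min\{\vol S,\vol\overline S\}.
\end{equation}
\end{itemize}

\section{Motivations and overview}\label{sec:motivations}

\subsection{Changing the measure}

The Newman--Girvan modularity corresponds to $v=d$, the vector of degrees, and has resolution $1$. Its tendency to merge small communities \cite{FB} has made tunable measures popular. Reichardt and Bornholdt \cite{RB} take $v=\sqrt\gamma\,d$. Ronhovde and Nussinov \cite{RN} take a constant vector, and Arenas, Fern\'andez and G\'omez \cite{AFG} take a combination of the two. The class of \cite{FT} is much larger than these one-parameter families. The ratio $v_i/d_i$ may vary by many orders of magnitude, even between neighbours, so a single measure may ask for tiny groups in one region and huge groups in another.

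Most approximation results treat one measure at a time; see \cite{GM} for recent additive bounds for $v=d$. Gan, Gleich, Veldt, Wirth and Zhang \cite{Gan} treat all resolutions together. For the constant null model on an unweighted graph, they show that a list of $O(\log n)$ partitions contains a near-optimal one at every resolution, for an objective equal to the deficit up to an affine change. The direction of $v$ is fixed in their work, while here it is arbitrary.

\subsection{Trees and expander decompositions}

The closest results that allow an arbitrary $v$ are the tree cut sparsifiers originating with R\"acke \cite{Racke}; see \cite{RackeShah} and the recent \cite{OneTree}. They provide a tree with leaf set $V$ in which every $S$ can be separated from $\overline S$ by removing edges whose associated cuts in $G$ have total weight at most $\alpha\,\partial S$, with $\alpha$ polylogarithmic in $n$. Doing so for all parts of an optimal partition gives a refinement with deficit at most $2\alpha\delta^*$. This says nothing about large networks of fixed modularity, however close to $1$ it is. Theorem \ref{thm:sharp} shows that a factor growing with $n$ is unavoidable in any bound linear in $\delta^*$.

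A second approach is to cut the graph recursively until all parts are small or are expanders \cite{KVV,Trevisan}. Louf, McDiarmid and Skerman \cite{LMS} used it to characterize the graphs whose Newman--Girvan modularity is close to $1$. It costs a factor equal to the depth of the recursion, which grows with the resolution. We follow that route in Section \ref{sec:alg}. The main theorem has neither of these two losses.

\subsection{Hierarchies and isolated nodes}

\begin{definition}
A {\em hierarchy} is a set of partitions of $V$, called {\em levels}, which is totally ordered by refinement. Given a partition $\cR$ and a set $Z\subseteq V$, we denote by $\cR^Z$ the partition into the nonempty sets $K\setminus Z$, $K\in\cR$, and the singletons of $Z$. Given $M=A-vv^\T$, we write $\cR^M$ for $\cR^Z$ with
\begin{equation}\label{eq:rule}
 Z=\{\,i:\ v_i^2\vol\cR(i)>2d_i^2\,\}.
\end{equation}
\end{definition}

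Rule \eqref{eq:rule} is local. Each node compares its own ratio $v_i/d_i$ with the volume of its part, and leaves if that part is too large for it.

The idea of the proof is the following. We cannot expect $\cR$ to resemble every good partition $\cP$. We can, however, arrange that most nodes lie in a part of $\cR$ of no greater {\em volume} than their part of $\cP$. Since the null model has rank one, this comparison of volumes is enough to control the penalty, whatever $v$ is.

\section{A hierarchy for all modularity measures}\label{sec:main}

For a partition $\cR$ define
$$
 \Delta(\cR)=\cut\cR+\|v\|_2^2+\sum_{i\in V}\min\Big\{2d_i,\ \frac{v_i^2}{d_i}\vol\cR(i)\Big\}.
$$

\begin{lemma}\label{lem:transfer}
Let $\cR$ and $\cP$ be partitions, let $L\ge1$ and $s\ge0$, and put
\begin{equation}\label{eq:B}
 B=\{\,i:\ \vol\cR(i)>L\max\{s,\vol\cP(i)\}\,\}.
\end{equation}
Then, for every generalized modularity matrix $M$,
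$$
 \delta(\cR^M)\le\Delta(\cR)\le\cut\cR+2\vol B+\pen\cP+\sqrt{2L\pen\cP}+\sqrt{2Ls\gamma}.
$$
\end{lemma}

\begin{proof}
Let $Z$ be as in \eqref{eq:rule}. We have $\cut\cR^M\le\cut\cR+2\vol Z$, and the singletons of $Z$ contribute at most $\|v\|_2^2$ to the penalty. For $K\in\cR$, the Cauchy--Schwarz inequality gives
$$
 v(K\setminus Z)^2\le\vol K\sum_{i\in K\setminus Z}v_i^2/d_i .
$$
The minimum in $\Delta(\cR)$ equals its first argument on $Z$ and its second argument elsewhere, so the first inequality follows.

For the second one, bound the minimum by $2d_i$ when $i\in B$. When $i\notin B$, bound it by the geometric mean of its arguments, which is
$$
 v_i\sqrt{2\vol\cR(i)}\le v_i\sqrt{2Ls}+v_i\sqrt{2L\vol\cP(i)} .
$$
It remains to use $v(V)=\sqrt\gamma$, $\|v\|_2^2\le\pen\cP$, and
\begin{equation}\label{eq:CS}
 \sum_{i\in V}v_i\sqrt{\vol\cP(i)}=\sum_{S\in\cP}v(S)\sqrt{\vol S}\le\sqrt{\pen\cP},
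\end{equation}
which is again Cauchy--Schwarz.
\end{proof}

Removing poorly expanding sets one after another is a standard device; see, e.g., \cite{ABS,LMS}. What matters in the next lemma is that we always remove a smallest one.

\begin{lemma}\label{lem:peel}
For every $b>0$ there is a partition $\cR$ with $\cut\cR\le2b$ such that, for all $S\subseteq V$,
$$
 \vol\{\,i\in S:\ \vol\cR(i)>\vol S\,\}\le\partial S/b .
$$
\end{lemma}

\begin{proof}
Start with $U=V$. While $U\ne\emptyset$, choose a nonempty $K\subseteq U$ of least volume subject to
\begin{equation}\label{eq:peel}
 e(K,U\setminus K)\le b\vol K,
\end{equation}
make it a part of $\cR$, and remove it from $U$. A choice exists because $K=U$ satisfies \eqref{eq:peel}. Summing \eqref{eq:peel} over all steps gives $\cut\cR\le2b$.

Fix $S$. If no part has volume greater than $\vol S$, there is nothing to prove. Otherwise, consider the first step at which such a part is chosen, and let $T=S\cap U$ just before its removal. Every $i\in S$ with $\vol\cR(i)>\vol S$ belongs to $T$. If $T$ is nonempty, it violates \eqref{eq:peel}, since its volume is smaller than that of the chosen part. Hence $b\vol T\le e(T,U\setminus T)\le\partial S$.
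\end{proof}

\begin{theorem}\label{thm:main}
Every graph has a hierarchy with the following property. For every generalized modularity matrix $M$ of the graph there is a level $\cR$ such that
$$
 \delta^*\le\delta(\cR^M)\le\Delta(\cR)\le\delta^*+6\sqrt{\delta^*}.
$$
In particular, $Q(\cR^M)\ge Q^*-6\sqrt{1-Q^*}$.
\end{theorem}

\begin{proof}
We combine geometrically spaced scales, as is usual in hierarchical clustering \cite{DL}. For $j\ge0$, let $\cR_j$ be the common refinement of the partitions given by Lemma \ref{lem:peel} for $b=4^{-l}$, $l\ge j$. These partitions form a hierarchy with at most $n$ distinct levels, and $\cut\cR_j\le\frac83\,4^{-j}$. The volume estimate of Lemma \ref{lem:peel} is preserved by refinement, so $\cR_j$ satisfies it with $b=4^{-j}$.

Given $M$, let $\cP$ be an optimal partition, and write $\kappa=\cut\cP\le1$ and $p=\pen\cP$. Apply Lemma \ref{lem:transfer} to $\cR_j$ with $L=1$ and $s=0$. Summing the volume estimate over $S\in\cP$ gives $\vol B\le\kappa/b$, whence
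$$
 \Delta(\cR_j)\le\tfrac83b+2\kappa/b+p+\sqrt{2p},\qquad b=4^{-j}.
$$
If $\kappa>0$, choose $j\ge0$ such that $b=t\sqrt{3\kappa/4}$ with $\frac12\le t\le2$. The first two terms then add up to $4(t+1/t)\sqrt{\kappa/3}\le10\sqrt{\kappa/3}$. If $\kappa=0$, let $j\to\infty$; the partitions $\cR_j$ are eventually constant. In both cases some level satisfies
$$
 \Delta(\cR)\le p+10\sqrt{\kappa/3}+\sqrt{2p}\le p+\sqrt{\tfrac{100}3+2}\,\sqrt{\kappa+p}\le\delta^*+6\sqrt{\delta^*}. \qedhere
$$
\end{proof}

The theorem also gives a formula. Once the numbers $\cut\cR$ and $\vol\cR(i)$ are tabulated, $\min_\cR\Delta(\cR)$ determines the optimal deficit of every measure up to a square root. No further access to the edges is needed, either to evaluate it or to produce the corresponding partition.

\begin{remark}
Isolation cannot be dispensed with. In the complete graph, $\cut\cR\ge1-\max_{K\in\cR}\vol K$. Hence, for any hierarchy, some set of at least $n/2$ nodes is kept together by all levels with cut at most $\frac12$. Let $v$ be the uniform probability vector on $\lfloor\sqrt n\rfloor$ of these nodes. Then $\delta^*=O(1/\sqrt n)$, while every level has deficit greater than $\frac12$.
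\end{remark}

\section{Optimality of the square root}\label{sec:sharp}

One might hope to do better by cutting a tree at different depths in different places. A family $\cL$ of subsets of $V$ is {\em laminar} if any two members are nested or disjoint. We say that a partition is {\em drawn from} $\cL$ if, for some $\cF\subseteq\cL$, two nodes share a part exactly when they belong to the same members of $\cF$. These are the partitions obtained by deleting any set of edges from a tree with leaves $V$. They include every $\cR^Z$ when $\cL$ consists of the singletons and the parts of all levels of a hierarchy.

The {\em Hamming graph} $H(h,k)$ has node set $\{1,\dots,k\}^h$, two nodes being adjacent when they differ in exactly one coordinate. It is regular, so $\vol$ is the uniform probability measure. We need two standard properties.

\begin{lemma}\label{lem:hamming}
In $H(h,k)$, every partition $\cP$ and every nonempty set $S$ satisfy
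$$
 \cut\cP\ge\frac{1-\max_{K\in\cP}\vol K}{h},\qquad \partial S\ge\frac{\log_k(1/\vol S)}{h}\,\vol S .
$$
\end{lemma}

\begin{proof}
Here $\lambda=k/(h(k-1))\ge1/h$, so the first inequality follows by summing \eqref{eq:easy} over the parts. For the second, let $x$ be uniform on $S$, and let $n_j$ be the number of nodes of $S$ that agree with $x$ outside coordinate $j$. The entropy of $x_j$ given all other coordinates is $\EE\log n_j$. The chain rule and the concavity of the logarithm give
$$
 \log_k|S|\ge\sum_j\EE\log_kn_j\ge\sum_j\frac{\EE(n_j-1)}{k-1}=h\,\frac{e(S,S)}{\vol S},
$$
which is equivalent to the claim.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $h$ be sufficiently large and $G=H(h,h^3)$. For every laminar family $\cL$ there is a generalized modularity matrix of resolution $1$ such that $\delta^*\le6/h^2$, while every partition $\cP$ drawn from $\cL$ satisfies
$$
 \delta(\cP)\ge\frac1{4000\,h}\ge10^{-4}\sqrt{\delta^*}.
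$$
\end{theorem}

\begin{proof}
Put $k=h^3$, $\theta=1/200$ and $\tau=k^{-\theta h}$. Let $\cL'$ consist of the nonempty sets of volume less than $\frac12$ that are members of $\cL$ or complements of members. Two such sets cannot cover $V$, so $\cL'$ is laminar. Call a member {\em large} if its volume is at least $\tau$, and {\em small} otherwise. By Lemma \ref{lem:hamming}, small members satisfy $\partial N\ge\theta\vol N$.

{\em Step 1: few blocks describe the large members.} For each $t\ge1$, select the maximal sets among the large members with volume in $(2^{-t-1},2^{-t}]$. They are disjoint, so there are fewer than $2^{t+1}$ of them, and fewer than $4/\tau$ sets are selected in all. Classify the nodes by the smallest selected set containing them, if there is one. This divides $V$ into at most $5/\tau$ {\em blocks}. Every large member $N$ is contained in a selected set, hence in a union of blocks, of volume at most $2\vol N$.

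{\em Step 2: the blocks say little about some coordinate.} Let $x$ be a uniform node and $B(x)$ its block. The coordinates of $x$ are independent, so their mutual informations with $B(x)$ add up to at most $\log(5/\tau)$. Fix $j$ with
$$
 I(x_j;B(x))\le\theta\log k+(\log5)/h .
$$
For a block $B$ and a symbol $a$, put $B_a=\{y\in B:y_j=a\}$, and define $\rho=k\vol B_a/\vol B$ on $B_a$. Then $I(x_j;B(x))=\EE\log\rho$ and $\EE(1/\rho)\le1$. Let $X=\{\rho>\sqrt k\}$. Since $\log\rho\ge-1/\rho$, we get
$$
 \tfrac12\vol X\,\log k-1\le I(x_j;B(x)).
$$
Thus $\vol X\le3\theta$ for large $h$.

{\em Step 3: the null model.} Form $J\subseteq\{1,\dots,k\}$ by including each symbol independently with probability $1/h$, and put $C=\{y:y_j\in J\}$. We have $\EE\vol(C\cap X)\le3\theta/h$. For a block $B$, the variable $\vol((B\cap C)\setminus X)$ has mean $\vol(B\setminus X)/h$ and variance at most
$$
 \frac1h\sum_{a:\,B_a\cap X=\emptyset}(\vol B_a)^2\le\frac{(\vol B)^2}{h\sqrt k}.
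$$
Hence the sum over all blocks of the absolute deviations from these means has expectation at most $h^{-5/4}$. Moreover, $h^2/2\le|J|\le2h^2$ with probability tending to $1$. By two applications of Markov's inequality, we can fix $J$ of such a size for which every union $Y$ of blocks satisfies
$$
 \vol(Y\cap C)\le\frac{\vol Y}h+\frac{9\theta}h+3h^{-5/4}.
$$
Let $v$ be the uniform probability vector on $C$. Since $\vol C\ge1/(2h)$, for large $h$ we obtain
\begin{equation}\label{eq:spread}
 v(Y)\le2\vol Y+\tfrac1{10}\qquad\text{for every union $Y$ of blocks.}
\end{equation}
The partition into $\overline C$ and the sets $\{y:y_j=a\}$, $a\in J$, has cut at most $2\vol C/h\le4/h^2$ and penalty $1/|J|\le2/h^2$. So $\delta^*\le6/h^2$.

{\em Step 4: partitions drawn from $\cL$.} Let $c=1/4000$, and let $\cP$ be defined by $\cF\subseteq\cL$, with $\cut\cP\le c/h$. By Lemma \ref{lem:hamming}, some part $S_0$ has volume at least $1-c$. For each $N\in\cF$, one of $N$ and $\overline N$ avoids $S_0$, and that set is empty or belongs to $\cL'$. The union of these sets is $\overline S_0$. Let $N_1,\dots,N_m$ be the maximal ones. They are disjoint unions of parts of $\cP$, so
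$$
 \sum_l\partial N_l\le c/h,\qquad\sum_l\vol N_l\le c .
$$
The small ones have total volume at most $c/(\theta h)$, hence total $v$-weight at most $2c/\theta=\frac1{10}$. The large ones lie in a union of blocks of volume at most $2c$, whose $v$-weight is at most $4c+\frac1{10}$ by \eqref{eq:spread}. Therefore $v(S_0)>\frac34$ and $\pen\cP>\frac12$. So every partition drawn from $\cL$ has deficit at least $c/h$.
\end{proof}

Since $n=h^{3h}$ in this example, the ratio $\delta(\cP)/\delta^*$ is $\Omega(\log n/\log\log n)$.

\section{Leading modules in graphs with weak communities}\label{sec:weak}

When $Q^*$ is small, the internal weight of an optimal partition and its penalty may nearly cancel. We then cannot afford to lose even a constant factor on either term, and Lemma \ref{lem:transfer} is of no use. In this section we allow the partition to be random and the isolated set to be chosen optimally.

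This has a simple meaning in the language of \cite{FT}, where a {\em leading module} is a set of maximum modularity. Let $M_0$ be the generalized modularity matrix obtained by setting the diagonal of $M$ to zero. Then
$$
 \max_ZQ(\cR^Z)=\operatorname{trace}M+\sum_{K\in\cR}\ \max_{T\subseteq K}\uno_T^\T M_0\uno_T .
$$
So the parts of $\cR$ are territories fixed in advance, and the measure selects one leading module in each. The difficulty is to do this uniformly over all resolutions. We first construct overlapping territories, and then make them disjoint at random.

\begin{lemma}\label{lem:cover}
For every $\beta>0$ there is a family $\cK$ of nonempty sets with $\sum_{K\in\cK}\vol K\le1/\beta$ and the following property. For every $S\subseteq V$, all pairs in $S\times S$, except for a set of weight at most $\beta\vol S$, lie inside some $K\in\cK$ with $\vol K\le\vol S$.
\end{lemma}

\begin{proof}
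Scan the nonempty subsets of $V$ in order of nondecreasing volume. Accept $S$ if the pairs in $S\times S$ that lie inside no previously accepted set have weight greater than $\beta\vol S$. Each pair is counted for at most one accepted set, and the total weight is $1$. The property for $S$ holds as soon as $S$ has been scanned.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $\cU$ be an indexed family of sets such that each node lies in at most $m\ge1$ members. There is a random partition $\cR$, depending only on $\cU$ and $m$, such that for every $M$ and all vectors $z_U\in[0,1]^n$ supported in $U$,
$$
 \EE\max_ZQ(\cR^Z)\ge\frac1{m^2}\sum_{U\in\cU}z_U^\T Mz_U-\|v\|_2^2 .
$$
\end{lemma}

\begin{proof}
Independently of the others, each node joins at most one of the members containing it, choosing each with probability $1/m$. The nodes that join the same member form a part of $\cR$, and those that join none are singletons.

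Given the vectors $z_U$, isolate a node $i$ that joined $U$ with probability $1-z_U(i)$, again independently. Two distinct nodes $i,j$ end up together with probability $p_{ij}=m^{-2}\sum_Uz_U(i)z_U(j)$. Define $p_{ii}\in[0,1]$ by the same formula. The expected modularity is
$$
 \frac1{m^2}\sum_Uz_U^\T Mz_U+\sum_i(1-p_{ii})M_{ii},
$$
and $M_{ii}\ge-v_i^2$.
\end{proof}

The next lemma deals with the cancellation. It moves a module into the neighbourhood of one of its pieces, by the argument of Motzkin and Straus \cite{MS}. As in the nodal domain theorem of \cite{FT}, the reason it works is that a rank-one term cannot offset two noninteracting positive directions.

\begin{lemma}\label{lem:local}
Let $T_1,\dots,T_t$ be disjoint subsets of a nonempty set $S$, with $t\le r$, and let $\sim$ be a reflexive symmetric relation on their indices. Suppose that
$$
 \sum_{(a,b):\,a\sim b}e(T_a,T_b)-v(S)^2=\rho\vol S,\qquad\rho>0 .
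$$
Then there are an index $a$ and a vector $z\in[0,1]^n$, supported in $\bigcup_{b\sim a}T_b$, such that $z^\T Mz\ge\rho^3\vol S/(512r^2)$.
\end{lemma}

\begin{proof}
Put $\omega=\sqrt{\vol S}$. The hypothesis implies $v(S)\le\omega$ and $\rho\le1$. Let $\eta=\rho\omega/(8r)$, $w_a=v(T_a)+\eta$ and $w=\sum_aw_a$. Then $w\le v(S)+\rho\omega/8$, so
$$
 w\le2\omega,\qquad w^2\le v(S)^2+\rho\omega^2/2 .
$$
Maximize $f(x)=\sum_{a\sim b}e(T_a,T_b)x_ax_b$ on the simplex $\{x\ge0:\sum_aw_ax_a=w\}$, and take a maximizer $x$ of minimal support. The all-ones vector is feasible, so $f(x)\ge w^2+\rho\omega^2/2$.

Suppose that two unrelated indices $a,b$ lie in the support. On the feasible segment along which only $x_a$ and $x_b$ vary, $f$ is convex, because it has no term $x_ax_b$ and its coefficients are nonnegative. An endpoint of that segment is then a maximizer of smaller support, a contradiction. So the indices in the support are pairwise related.

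Since $x_a\le w/\eta$, the vector $z=(\eta/w)\sum_ax_a\uno_{T_a}$ lies in $[0,1]^n$, and
$$
 z^\T Mz\ge\frac{\eta^2}{w^2}\big(f(x)-w^2\big)\ge\Big(\frac\rho{16r}\Big)^2\frac{\rho\omega^2}2 . \qedhere
$$
\end{proof}

\begin{theorem}\label{thm:weak}
There is an absolute constant $c>0$ such that every graph has a random partition $\cR$ with the following property. For every generalized modularity matrix with $Q^*>0$,
$$
 \EE\max_ZQ(\cR^Z)\ge c\,(Q^*)^{61}-\|v\|_2^2 .
$$
\end{theorem}

\begin{proof}
Fix $q\in(0,1)$. We construct two families of sets, independent of $M$, such that whenever $Q^*\ge q$, Lemma \ref{lem:thin} applied to one of them gives $\Omega(q^{60})-\|v\|_2^2$. All implied constants are absolute. Set
$$
 \beta=\frac q8,\qquad\beta'=\frac{q\beta}8,\qquad m=\frac{16}{q\beta},\qquad m'=\frac{128}{q\beta'},\qquad\zeta=\frac{q\beta'}{32},
$$
$$
 L=\frac{128^2}{q^2\zeta}=\Theta(q^{-5}),\qquad r=mL=\Theta(q^{-7}),\qquad\theta=\frac q{8r^2}=\Theta(q^{15}).
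$$

Let $\cK$ and $\cK'$ be given by Lemma \ref{lem:cover} for $\beta$ and $\beta'$. Call a node {\em crowded} in $\cK$ if it lies in more than $m$ members, and crowded in $\cK'$ if it lies in more than $m'$ members. These two sets of nodes have volume at most $q/16$ and $q/128$, respectively. For a member $K$ of either family, let $K^\circ$ be $K$ without the nodes crowded in that family.

The first family is $\cU'=(K^\circ)_{K\in\cK'}$, in which each node lies in at most $m'$ members. For the second, say that $K_1,K_2\in\cK$ are {\em linked} if $K_1=K_2$ or
$$
 e(K_1^\circ,K_2^\circ)\ge\theta\max\{\vol K_1,\vol K_2\}.
$$
Since $\sum_{K_2}e(K_1^\circ,K_2^\circ)\le m\vol K_1$, each member is linked to at most $1+m/\theta$ members. Let $U_K$ be the union of the sets $K_1^\circ$ with $K_1$ linked to $K$, and let $\cU=(U_K)_{K\in\cK}$. Each node lies in at most $m(1+m/\theta)=O(q^{-19})$ members of $\cU$.

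Now let $M$ and $\cP$ satisfy $Q(\cP)\ge q$; note that $\pen\cP\le1$. A {\em piece} of $S\in\cP$ is a set $K^\circ\cap S$ with $K\in\cK$ and $\vol K\le\vol S$. It is {\em thin} if its volume is less than $\vol S/L$, and {\em thick} otherwise. The volumes of all pieces add up to at most $1/\beta$.

{\em Case 1: the pairs lying inside thin pieces have weight at least $q/4$.} Apply the covering property of $\cK'$ to each thin piece. This leaves a set of pairs of weight at least $q/4-\beta'/\beta=q/8$, each of which lies inside some $S\in\cP$ and inside some $K\in\cK'$ with $\vol K\le\vol S/L$. By \eqref{eq:CS}, the set
$$
 Y=\{\,i:\ v_i^2\vol\cP(i)>\zeta Ld_i^2\,\}
$$
has volume at most $1/\sqrt{\zeta L}=q/128$. Discard the pairs with an endpoint that is in $Y$ or is crowded in $\cK'$; their weight is at most $q/32$. Each remaining pair lies inside one of the sets
$$
 T_K=\{\,i\in K^\circ:\ v_i^2\vol K\le\zeta d_i^2\,\},\qquad K\in\cK' .
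$$
By definition $v(T_K)^2\le\zeta\vol K$, and these bounds add up to at most $\zeta/\beta'=q/32$. Thus $\sum_KQ(T_K)\ge q/16$. Lemma \ref{lem:thin} for $\cU'$ gives $\Omega(q^7)-\|v\|_2^2$.

{\em Case 2: the pairs lying inside thin pieces have weight less than $q/4$.} For $S\in\cP$, let $K_1,\dots,K_t$ be the members of $\cK$ that give thick pieces of $S$. Each node lies in at most $m$ pieces, so $t\le mL=r$. Let $T_a$ be $K_a^\circ\cap S$ without the nodes of the earlier thick pieces, and write $a\sim b$ when $K_a$ and $K_b$ are linked. For unlinked indices, $e(T_a,T_b)\le\theta\vol S$. Define $\rho_S$ by
$$
 \rho_S\vol S=\sum_{a\sim b}e(T_a,T_b)-v(S)^2 .
$$
A pair inside a part of $\cP$ is omitted from these sums only for one of four reasons. It may be exceptional in Lemma \ref{lem:cover}, have an endpoint crowded in $\cK$, lie inside a thin piece, or join two unlinked sets $T_a,T_b$. The corresponding total weights are at most $q/8$, $q/8$, $q/4$ and $r^2\theta=q/8$. Hence
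$$
 \sum_{S\in\cP}\rho_S\vol S\ge3q/8 .
$$

For each $S$ with $\rho_S>0$, Lemma \ref{lem:local} provides a vector $z_S$ supported in $U_K$, for some $K$ that gives a thick piece of $S$. As $\vol(K\cap S)\ge\vol S/L\ge\vol K/L$, the same $K$ occurs for at most $L$ parts $S$. For each $K$ keep the vector with the largest value, or the zero vector if there is none. By Jensen's inequality, the values kept add up to at least
$$
 \frac1{512r^2L}\sum_{S:\,\rho_S>0}\rho_S^3\vol S\ge\frac{(3q/8)^3}{512r^2L}=\Omega(q^{22}).
$$
Lemma \ref{lem:thin} for $\cU$ gives $\Omega(q^{60})-\|v\|_2^2$.

Finally, choose $q=2^{-j}$ with probability $2^{-j}$, $j\ge1$. Choose one of the two families by a fair coin, and draw $\cR$ as in Lemma \ref{lem:thin}. With probability at least $Q^*/4$ we have $q\le Q^*<2q$ and the right family is chosen. In all other outcomes, $Z=V$ gives modularity at least $-\|v\|_2^2$.
\end{proof}

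No attempt has been made to optimize the exponent. The term $\|v\|_2^2$ is the penalty of the partition into singletons. For the Reichardt--Bornholdt measure it is at most $\gamma\max_id_i$.

\section{Polynomial-time constructions}\label{sec:alg}

Throughout this section we fix $\Gamma\ge1$ and $0<\ep\le1$, and put
$$
 \ell=\log_2(2\Gamma/\ep).
$$
A generalized modularity matrix is {\em admissible} if $\gamma\le\Gamma$ and $\delta^*\le\ep$. The algorithms below receive the graph but not the matrix.

\subsection{An application to successive spectral bipartition}

Newman's method \cite{Newman}, called SSGB in \cite{FT}, splits a set $K$ by means of an eigenvector of
$$
 M^K=-L_K+(\vol K)D(K)-d_Kd_K^\T .
$$
Here $L_K$ is the combinatorial Laplacian of $G(K)$, and $d_K$ is the restriction of $d$ to $K$. We use the normalized matrix $D(K)^{-1/2}M^KD(K)^{-1/2}$. On the orthogonal complement of its trivial null vector, its largest eigenvalue is $\vol K-\lambda(K)$, where $\lambda(K)$ is the second smallest eigenvalue of $D(K)^{-1/2}L_KD(K)^{-1/2}$. The corresponding eigenvectors coincide.

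The latter matrix is the normalized Laplacian of $G(K)$ with loops added to restore the original degrees. So we can split $K$ at a threshold that satisfies \eqref{eq:cheeger} in that graph, instead of splitting at zero. Starting from $V$ and continuing down to singletons gives the {\em spectral tree} of $G$. It involves no parameters. The count of cut edges in the next proof is the usual one \cite{KVV,Trevisan}.

\begin{theorem}\label{thm:ssgb}
The spectral tree can be pruned to a partition $\cR$, depending only on $G$, $\Gamma$ and $\ep$, such that $\delta(\cR^M)\le12\,\ep^{1/3}\ell^{2/3}$ for every admissible $M$.
\end{theorem}

\begin{proof}
Put $s=\ep/\Gamma$ and $\lambda=(\ep/\ell)^{2/3}$. On each branch, stop at the first $K$ such that $|K|=1$, or $\vol K\le s$, or $\lambda(K)\ge\lambda$. Charge each split to its side of smaller volume. A node is charged at most $\log_2(2/s)=\ell$ times, so \eqref{eq:cheeger} gives $\cut\cR\le2\sqrt{2\lambda}\,\ell$.

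Let $\cP$ be optimal for an admissible $M$, and define $B$ by \eqref{eq:B} with $L=2$. If $S\in\cP$, $K\in\cR$, and $S\cap K$ meets $B$, then $\lambda(K)\ge\lambda$ and $\vol S<\vol K/2$. By \eqref{eq:easy},
$$
 e(S\cap K,K\setminus S)\ge\tfrac\lambda2\vol(S\cap K).
$$
Summing gives $\vol B\le2\ep/\lambda$. By Lemma \ref{lem:transfer},
$$
 \delta(\cR^M)\le(2\sqrt2+4)\,\ep^{1/3}\ell^{2/3}+\ep+4\sqrt\ep\le12\,\ep^{1/3}\ell^{2/3}. \qedhere
$$
\end{proof}

\subsection{The best order attainable in polynomial time}

We use the following result of Raghavendra, Steurer and Tetali \cite{RSTetali}. There are an absolute constant $c_0\ge2$ and a randomized polynomial-time algorithm with this guarantee. If $t\le\frac12$ and a weighted graph of volume $1$ has a nonempty set $T$ with $\vol T\le t$ and $\partial T\le b\vol T$, then the algorithm finds a nonempty set $K$ with
$$
 \vol K\le c_0t,\qquad\partial K\le c_0\sqrt{b\log_2(1/t)}\,\vol K .
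$$

\begin{theorem}\label{thm:sdp}
There is an absolute constant $C$ such that, for fixed $\Gamma$ and $\ep$, a randomized polynomial-time algorithm finds with high probability a partition $\cR$ satisfying $\delta(\cR^M)\le C(\ep\ell)^{1/3}$ for every admissible $M$.
\end{theorem}

\begin{proof}
Put $s=\ep/\Gamma$, $b=\ep^{2/3}\ell^{-1/3}$ and $\phi=c_0\sqrt{b\ell}=c_0(\ep\ell)^{1/3}$. We imitate Lemma \ref{lem:peel}. With $U$ the set of remaining nodes, try $t=s,2s,4s,\dots$ in turn. If $t\ge\vol U/c_0$, take $K=U$. Otherwise run the algorithm above on $G(U)$, with loops restoring the degrees, for the relative volume $t/\vol U\ge s$. Remove the first nonempty set found with $\vol K\le c_0t$ and $e(K,U\setminus K)\le\phi\vol K$, and repeat. The resulting partition has $\cut\cR\le2\phi$. By repeating each call, we may assume that all calls meet their guarantee.

Fix $S$, and consider the first removal, if any, of a set with $\vol K>2c_0\max\{s,\vol S\}$. It occurs at some $t>2\max\{s,\vol S\}$, so $t/2$ was tried without success. Hence $T=S\cap U$ satisfies $b\vol T\le e(T,U\setminus T)\le\partial S$. It follows that, for an optimal partition of an admissible $M$, the set \eqref{eq:B} with $L=2c_0$ has volume at most $\ep/b=(\ep\ell)^{1/3}$. Lemma \ref{lem:transfer} completes the proof.
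\end{proof}

The Small-Set Expansion Hypothesis \cite{RS} states that for every $\eta>0$ there is $\mu>0$ for which the following two cases are NP-hard to distinguish: some set of volume $\mu$ has $\partial S\le\eta\mu$, or all such sets have $\partial S\ge(1-\eta)\mu$.

Raghavendra, Steurer and Tulsiani \cite[Thm.\ 3.5]{RSTulsiani} derived a stronger form from it. For all sufficiently small $\eta>0$, every positive integer $k$ and every $\xi>0$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[(Y)] $V$ can be divided into $k$ sets $S$ with $\vol S=1/k$ and $\partial S\le2\eta\vol S$.
\item[(N)] Every set satisfies $\partial S\ge\Phi_\eta(\vol S)\vol S-\xi$.
\end{itemize}
Here $\Phi_\eta(\mu)=\Pr(g'<t\mid g\ge t)$, where $g,g'$ are standard Gaussians with correlation $1-\eta/2$ and $\Pr(g\ge t)=\mu$.

There are absolute constants $c_1,\mu_0\in(0,1)$ such that
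\begin{equation}\label{eq:gauss}
 \Phi_\eta(\mu)\ge c_1\min\big\{1,\sqrt{\eta\log_2(1/\mu)}\big\}\qquad(0<\mu\le\mu_0,\ 0<\eta\le1).
\end{equation}
Indeed, write $g'=(1-\eta/2)g+wg''$, with $g''$ an independent standard Gaussian and $w\ge\sqrt{\eta/2}$. If $0\le t\le g\le t+w$ and $g''<-1$, then $g'<t$. Moreover $\Pr(g>t+w\mid g\ge t)\le e^{-tw}$, and $t$ has order $\sqrt{\log(1/\mu)}$ for small $\mu$.

\begin{theorem}\label{thm:hard}
Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c>0$ such that the following holds for every $\Gamma\ge1$ and all sufficiently small $\ep$. No randomized polynomial-time algorithm finds, for every weighted graph and with probability at least $\frac23$, a hierarchy in which each admissible $M$ has a level $\cR$ and a set $Z$ with $\delta(\cR^Z)\le c(\ep\ell)^{1/3}$.
\end{theorem}

\begin{proof}
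Take $c=c_1/200$, and put
$$
 \alpha=\frac1{\lceil(\ep\ell)^{-1/3}\rceil},\qquad\eta=\frac\ep{8\alpha},\qquad s=\frac\alpha\Gamma,\qquad\tau=2^{-1-1/\eta},\qquad u=\frac{c_1\alpha}{100}.
$$
All these numbers tend to $0$ with $\ep$. For small $\ep$ we have $u\ge c(\ep\ell)^{1/3}$ and $\log_2(1/(2s))\ge\ell/4$. Also $\eta\ell\ge\alpha^2/8$, because $\alpha^3\le\ep\ell$. Let $k\ge\max\{1/\tau,2\Gamma/(\alpha\ep)\}$ be a multiple of $1/\alpha$, and let $\xi=\min\{us,c_1\tau/2\}$.

Suppose that the algorithm exists, and run it on a graph satisfying (Y) or (N). Call a node {\em sticky} if $\partial\{i\}<c_1d_i/2$; this can happen because of loops. Accept the graph if all degrees are at most $\tau$ and at least one of the following holds:
\begin{itemize}
\item[(a)] the sticky nodes have total volume at least $\frac14$;
\item[(b)] some level has cut at most $u$, and its parts of volume at most $s$ have total volume at least $\frac14$.
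\end{itemize}
We show that this test distinguishes (Y) from (N).

{\em Case (N).} We may assume that all degrees are at most $\tau$. If (a) held, there would be a set $S$ of sticky nodes with $\tau\le\vol S\le2\tau$, and it would satisfy $\partial S<c_1\vol S/2$. But (N) and \eqref{eq:gauss} give $\partial S\ge c_1\vol S-\xi\ge c_1\vol S/2$.

If (b) held, we could group the small parts of that level into at most $1/s$ disjoint sets, each with volume in $[s,2s]$, of total volume at least $\frac14-s\ge\frac18$. By (N) and \eqref{eq:gauss}, each of them satisfies $\partial S\ge(c_1\alpha/6)\vol S-\xi$. The cut of the level would be at least $c_1\alpha/48-u>u$. So the graph is never accepted.

{\em Case (Y).} All degrees are at most $1/k\le\tau$. Suppose that the algorithm succeeds and that neither (a) nor (b) holds. Group the $k$ sets into $1/\alpha$ disjoint unions of volume $\alpha$. For such a union $C$, let $v_i=\sqrt\Gamma\,d_i/\alpha$ on $C$ and $v_i=0$ elsewhere, so that $\gamma=\Gamma$. The partition into $\overline C$ and the $\alpha k$ sets that form $C$ has deficit at most
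$$
 4\eta\alpha+\Gamma/(\alpha k)\le\ep .
$$
So each $C$ defines an admissible matrix. In particular, some level has cut at most $u$. Let $\cR_0$ be the finest such level.

Let $X$ be the set of nonsticky nodes whose part of $\cR_0$ has volume greater than $s$. Since (a) and (b) fail, $\vol X>\frac12$, and we can choose $C$ with $\vol(C\cap X)\ge\alpha/2$. For its matrix there are a level $\cR$ and a set $Z$ with $\delta(\cR^Z)\le u$. Then $\cut\cR\le u$, so $\cR_0$ refines $\cR$, and $X$ meets at most $1/s$ parts of $\cR$.

Each $i\in Z\cap X$ contributes at least $c_1d_i/2$ to $\cut\cR^Z$. Hence $\vol(Z\cap X)\le2u/c_1\le\alpha/4$. Thus $(C\cap X)\setminus Z$ has $v$-weight at least $\sqrt\Gamma/4$ and meets at most $1/s$ parts of $\cR^Z$. By Cauchy--Schwarz,
$$
 \pen\cR^Z\ge\Gamma s/16=\alpha/16>u,
$$
a contradiction. So the graph is accepted with probability at least $\frac23$.
\end{proof}

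\section{Conclusions}\label{sec:conclusions}

The generalized modularity matrices of a graph form a family with one free parameter for each node, yet a single hierarchy serves all those with high maximum modularity. In the worst case, not knowing the measure turns a deficit $\ep$ into a deficit of order $\sqrt\ep$, and no more. At bounded resolution the corresponding order in polynomial time is $(\ep\log(2\Gamma/\ep))^{1/3}$, the lower bound being conditional, and successive spectral bipartition has the right exponent. For weak communities, territories drawn independently of the measure still contain modules that carry a fixed power of the optimum, up to the penalty of the singletons.

Several questions remain. The constant $6$ in Theorem \ref{thm:main} and the exponent $61$ in Theorem \ref{thm:weak} are unlikely to be the true ones. We do not know whether the term $\|v\|_2^2$ in the latter theorem is needed. Finally, the example of Section \ref{sec:sharp} is high-dimensional, and it would be interesting to know whether every planar graph has a laminar family that is optimal within a constant factor for all measures.

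\end{document}
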